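# ON SHARP CONSTANTS FOR SECOND-ORDER PSEUDOCONVEXITY AND SYMMETRIC DUALITY IN FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ojha's definition of second-order pseudoinvexity uses one direction $p$ in the gradient term and another direction $q$ in the correction to the objective. We take $\eta(x,u)=x-u$ and $q=\sqrt\sigma\,p$, and ask for which $\sigma$ every strongly pseudoconvex $C^2$ function on a compact convex set can be rewritten so as to satisfy this condition. In dimension at least three, the answer is $\sigma\ge2$ for a parametric inequality that may be multiplied by a positive function, $\sigma>17/8$ for a ratio whose numerator and denominator may be multiplied by a common positive function, and $\sigma>2.2182\ldots$ for an objective that may be composed with an increasing function. We deduce weak duality, with $\sigma=2$, for a second-order pair of non-differentiable multiobjective fractional programs on compact convex sets, with strongly convex–concave numerators and positive concave–convex denominators.

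## 1. Introduction

The study of symmetric dual programs began with Dorn [6] and with Dantzig, Eisenberg and Cottle [4]. Chandra, Craven and Mond [3] treated one ratio, Weir [17] treated several, and Yang, Wang and Deng [18] added support functions. Second-order pairs were studied by Mond [14], Bector and Chandra [2], and Hou and Yang [10]. Ojha [15] combined the second-order and the multiobjective fractional models, and further pairs of this kind appear in [11, 13]. These second-order duality theorems assume some form of second-order generalized convexity. Such assumptions, which Zălinescu [19] examined critically, do not follow from ordinary strong convexity.

Definition 2.4 of [15], like the second-order invexity of Hanson [9], allows different directions in different terms:
$$\eta(x,u)^T[\nabla\varphi(u)+\nabla^2\varphi(u)p]\ge0\ \Longrightarrow\ \varphi(x)\ge\varphi(u)-\tfrac12q^T\nabla^2\varphi(u)q .$$
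The classical condition has $q=p$. For a convex function, the condition becomes weaker as $q$ is lengthened. How much longer than $p$ must $q$ be before the assumption ceases to be a restriction?

For a fixed strongly convex function, a ratio of Hessian bounds is enough. Data-dependent constants of this sort are familiar from Newton's method [12], and they can be arbitrarily large. But a program can be written in many equivalent ways. At first order, this observation leads to the convexifiability problem studied by Fenchel [8], Avriel [1], and Schaible and Zang [16], from which we borrow the exponential transformation. At second order, Dubey and Mishra [7] take the generalized convexity of a transformed function as a hypothesis. We know of no earlier result saying when such a hypothesis can always be arranged.

In this paper we show that, for strongly pseudoconvex functions on compact convex sets, an absolute constant suffices after rewriting. We determine the best constant for the parametric, fractional and non-fractional forms of the program. We then obtain second-order symmetric duality from ordinary curvature assumptions.

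## 2. Notations and preliminaries

Throughout, $X\subset\mathbb R^n$ is compact and convex with nonempty interior, and functions on $X$ are $C^2$ on a neighbourhood of $X$. Vector inequalities are componentwise. When the point $u$ is understood, we write $\varphi_d=d^T\nabla\varphi(u)$ and $\varphi_{dd}=d^T\nabla^2\varphi(u)d$. For $\sigma>0$, put
$$\varphi^\sigma(u,p)=\varphi(u)-\frac\sigma2\,p^T\nabla^2\varphi(u)p,\qquad \mathcal D\varphi(u,p)=\nabla\varphi(u)+\nabla^2\varphi(u)p .$$
Both expressions are linear in $\varphi$.

**Definition 2.1.** For a nonempty compact convex set $C$, the support function is $S(x|C)=\max_{w\in C}x^Tw$.

**Definition 2.2.** A function $\varphi$ is *strongly pseudoconvex* on $X$ if $\varphi_{dd}>0$ whenever $u\in X$, $d\ne0$ and $\varphi_d=0$.

Functions with positive definite Hessian have this property. So does $\varphi=F/G$ if $F\ge0$, $\nabla^2F\succ0$, $G>0$ and $\nabla^2G\preceq0$, because $G\varphi_{dd}=F_{dd}-\varphi G_{dd}$ when $\varphi_d=0$.

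**Definition 2.3.** The following implications are required for all $x,u\in X$ and $p\in\mathbb R^n$.

(a) A function $K$ is *$\sigma$-pseudoconvex at level zero* if
$$K^\sigma(u,p)\ge0,\quad (x-u)^T\mathcal DK(u,p)\ge0\ \Longrightarrow\ K(x)\ge0 .$$

(b) A fraction $(F,G)$ with $G>0$ is *$\sigma$-pseudoconvex* if
$$G^\sigma(u,p)>0,\quad L=\frac{F^\sigma(u,p)}{G^\sigma(u,p)},\quad (x-u)^T\mathcal D(F-LG)(u,p)\ge0\ \Longrightarrow\ \frac{F(x)}{G(x)}\ge L .$$

(c) A function $\varphi$ is *$\sigma$-pseudoconvex* if the fraction $(\varphi,1)$ is.

Part (c) is the condition displayed in the introduction, with $\eta=x-u$ and $q=\sqrt\sigma\,p$. Parts (a) and (b) are the versions needed for parametric and fractional programs.

**Lemma 2.4.** *Let $\varphi$ be strongly pseudoconvex on $X$.*

*(i) There is $N_0>0$ such that $\nabla^2\varphi+N\nabla\varphi\nabla\varphi^T\succ0$ on $X$ for all $N\ge N_0$.*

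*(ii) For each $\varepsilon>0$ there is $B>0$ with the following property. If $x,u\in X$, $d=x-u$ and $0<z\le\varphi(u)-\varphi(x)$, then $\varphi_d<0$ and*
$$\mu:=\frac{2z\,\varphi_{dd}}{\varphi_d^2}\le1+\varepsilon+Bz. \tag{1}$$

*The constants can be chosen uniformly over any compact subset of $C^2(X)$ consisting of strongly pseudoconvex functions.*

**Proof.** By compactness there are $c,M>0$ such that $\|\nabla^2\varphi\|\le M$, and $\varphi_{dd}\ge c$ for all unit vectors $d$ with $|\varphi_d|\le c$. This gives (i), which is classical [5].

The number $\mu$ does not depend on the length of $d$. So normalize $d$ and put $\theta(t)=\varphi(u+td)$ for $0\le t\le|x-u|$. We have $\theta''>0$ at every zero of $\theta'$. Hence $\theta'$ remains nonnegative once it is nonnegative, and so $s:=-\theta'(0)>0$.

Choose $\delta\in(0,c]$ so that $\nabla^2\varphi$ varies by at most $c\varepsilon/(1+\varepsilon)$ over distances at most $\delta/c$. If $s\ge\delta$, then $\mu\le2Mz/\delta^2$.

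If $s<\delta$, let $t_0$ minimize $\theta$. On $[0,t_0]$ the function $\theta'$ stays in $[-s,0]$ and increases at rate at least $c$. Thus $t_0\le\delta/c$, and $\theta''\ge\theta''(0)/(1+\varepsilon)$ on this interval. Consequently
$$z\le\theta(0)-\theta(t_0)\le\frac{(1+\varepsilon)s^2}{2\theta''(0)},$$
that is, $\mu\le1+\varepsilon$. The numbers $c,M,\delta$ can be chosen uniformly over a compact family. ∎

**Lemma 2.5.** *Let $\varphi$ be strongly pseudoconvex, $\varphi(x)<L\le\varphi(u)$ and $z=\varphi(u)-L$. Let $K=\chi(\varphi-L)$, where $\chi$ is $C^2$, $\chi(0)=0$, $\chi'(z)>0$ and $\chi''(z)\ge N_0\chi'(z)$. If $z>0$, assume also that*
$$\Phi:=\frac{2\chi(z)\chi''(z)}{\chi'(z)^2}+\mu\,\frac{\chi(z)}{z\chi'(z)}<\sigma. \tag{2}$$
*Then $K^\sigma(u,p)\ge0$ implies $(x-u)^T\mathcal DK(u,p)<0$.*

**Proof.** Put $d=x-u$ and $A=\nabla^2K(u)$. By Lemma 2.4, $A\succ0$ and $K_d<0$. The Cauchy–Schwarz inequality gives
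$$(d^TAp)^2\le K_{dd}\,p^TAp\le\frac2\sigma K(u)K_{dd}.$$
The right side is $0$ if $z=0$, and $(\Phi/\sigma)K_d^2$ if $z>0$. In both cases $K_d+d^TAp<0$. ∎

The next lemma gives necessary conditions in terms of the inequality
$$2K(u)K_{dd}\le\sigma K_d^2,\qquad d=x-u. \tag{3}$$

**Lemma 2.6.** *(i) Let $K$ be $\sigma$-pseudoconvex at level zero and negative somewhere in $X$. Then $K$ is convex, and (3) holds whenever $K(x)\le0<K(u)$.*

*(ii) Let $(F,G)$ be $\sigma$-pseudoconvex, $\varphi=F/G$ and $\gamma=\log G$. Then, at every $u\in X$,*
$$A_0:=\nabla^2F-\varphi\nabla^2G=G\,(\nabla^2\varphi+\nabla\gamma\nabla\varphi^T+\nabla\varphi\nabla\gamma^T)\succeq0. \tag{4}$$
*If $A_0\ne0$ at $u$, or if $G\equiv1$, then (3) holds for $K=F-LG$ whenever $\varphi(x)\le L<\varphi(u)$.*

**Proof.** (i) Suppose $p_0^T\nabla^2K(u)p_0<0$. The set $\{x\in X:K(x)<0\}$ has interior points, so it contains a point $x$ with $(x-u)^T\nabla^2K(u)p_0\ne0$. A large multiple of $p_0$, with the appropriate sign, contradicts Definition 2.3(a). Hence $K$ is convex.

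Suppose that $K(x)<0<K(u)$ and (3) fails. Then $K_{dd}>0$, and
$$p=\Big(\frac{2K(u)}{\sigma K_{dd}}\Big)^{1/2}d\quad\text{satisfies}\quad K^\sigma(u,p)=0,\quad d^T\mathcal DK(u,p)>0. \tag{5}$$
This is again a contradiction. By convexity, every zero of $K$ is a limit of points where $K<0$, so (3) also holds when $K(x)=0$.

(ii) For every number $L$,
$$(F-LG)^\sigma(u,p)=(\varphi(u)-L)\,G^\sigma(u,p)-\frac\sigma2\,p^TA_0p. \tag{6}$$
If $p^TA_0p<0$, shorten $p$ until $G^\sigma>0$. Then $F^\sigma/G^\sigma>\varphi(u)$, which contradicts the definition with $x=u$. This proves (4).

Suppose that $\varphi(x)<L<\varphi(u)$ and (3) fails. If $G\equiv1$, then $K_{dd}>0$ gives $A_0\ne0$. So in either case we may move $x$ slightly and assume $d^TA_0d>0$. Take $p$ as in (5). By (6), $G^\sigma>0$ and $F^\sigma/G^\sigma=L$, contradicting the definition. The case $L=\varphi(x)$ follows by letting $L$ decrease to $\varphi(x)$. ∎

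## 3. Sharp constants

Put
$$\sigma_*=\max_{\alpha>0}\Big(2+\frac1\alpha\Big)(1-e^{-\alpha})=2.2182\ldots$$
The maximum is attained at the positive root $\alpha_*=3.21\ldots$ of $e^\alpha=1+\alpha+2\alpha^2$.

**Theorem 3.1.** *Let $n\ge3$ and $\sigma>0$. Consider the following assertions, each made for every $X\subset\mathbb R^n$ as above and every strongly pseudoconvex $\varphi$ on $X$.*

*(a) There is a positive $C^2$ function $h$ such that $h\varphi$ is $\sigma$-pseudoconvex at level zero.*

*(b) There is a positive $C^2$ function $h$ such that the fraction $(h\varphi,h)$ is $\sigma$-pseudoconvex.*

*(c) There is a strictly increasing function $\psi$ such that $\psi\circ\varphi$ is $C^2$ and $\sigma$-pseudoconvex.*

*Then*
$$\text{(a)}\iff\sigma\ge2,\qquad \text{(b)}\iff\sigma>\frac{17}{8},\qquad \text{(c)}\iff\sigma>\sigma_* .$$
*The conditions on $\sigma$ are sufficient in every dimension. For $n=2$ they are also necessary, except that (b) at $\sigma=17/8$ is left undecided.*

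Every representation of $\varphi$ as a fraction with a positive $C^2$ denominator has the form in (b).

**Proof of sufficiency in (a).** Take $B$ from Lemma 2.4 with $\varepsilon=\frac12$, and choose $Z>0$ with $\varphi\le Z$ on $X$. For $0\le z\le Z$, put
$$\omega(z)=(1+Nz)^{1/4}e^{-Bz/2},\qquad \chi(z)=z\exp\int_0^z\frac{\omega(t)-1}{t}\,dt .$$
Then $\chi$ is smooth, $\chi'>0$ and $z\chi'/\chi=\omega$. By the concavity of $(1+Nz)^{1/4}$,
$$\frac{\chi''}{\chi'}=\frac{\omega'}{\omega}+\frac{\omega-1}{z}\ge e^{-BZ/2}\,\frac{(1+NZ)^{1/4}-1}{Z}-B .$$
Fix $N$ so large that the right side exceeds $N_0$. Extend $\chi''/\chi'$ to a smooth function $\rho\ge N_0$ on $\mathbb R$, and extend $\chi$ by solving $\chi''=\rho\chi'$. Then $\chi'>0$ on $\mathbb R$, and $\chi(z)=z\,h_0(z)$ with $h_0$ smooth and positive.

Let $K=\chi(\varphi)=h_0(\varphi)\varphi$. Its Hessian is positive definite, so $K^\sigma(u,p)\ge0$ implies $z=\varphi(u)\in[0,Z]$. Suppose $K(x)<0$. We have $2z\omega'/\omega<\frac12-Bz$, so for $z>0$ inequality (1) gives
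$$\Phi=2+\frac1\omega\Big(\frac{2z\omega'}{\omega}+\mu-2\Big)<2\le\sigma .$$
Lemma 2.5 with $L=0$ yields $(x-u)^T\mathcal DK(u,p)<0$, as required.

**Proof of sufficiency in (b).** Take $F=\varphi e^{N\varphi}$ and $G=e^{N\varphi}$ with $N\ge N_0$. The matrix $A_0$ in (4) is positive definite. By (6), the conditions $G^\sigma>0$ and $L=F^\sigma/G^\sigma$ imply $z=\varphi(u)-L\ge0$.

We have $F-LG=\chi(\varphi-L)$ with $\chi(z)=e^{NL}ze^{Nz}$, and $\chi''/\chi'\ge N$ for $z\ge0$. If $\varphi(x)<L$ and $z>0$, put $\tau=1/(1+Nz)$. By (1),
$$\Phi=2-2\tau^2+\mu\tau\le\frac{17}8-2\Big(\tau-\frac14\Big)^2+\varepsilon+\frac BN .$$
Choose $\varepsilon$ small and then $N$ large, and apply Lemma 2.5.

**Proof of sufficiency in (c).** Take $F=e^{N\varphi}$ with $N\ge N_0$, and suppose $F(x)<F^\sigma(u,p)$. Since $F$ is positive and convex, $F^\sigma(u,p)=e^{NL}$ for some $L$ with $\varphi(x)<L\le\varphi(u)$. Now $F-e^{NL}=\chi(\varphi-L)$ with $\chi(z)=e^{NL}(e^{Nz}-1)$. For $\alpha=Nz>0$,
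$$\Phi=\Big(2+\frac\mu\alpha\Big)(1-e^{-\alpha})\le\sigma_*+\varepsilon+\frac BN .$$
We conclude as in (b).

**Proof of necessity in (a).** Let $n\ge2$, $\sigma<2$, $\nu=1-\sigma/2$ and $0<\delta<10^{-1/\nu}$. On the ball $X=\{|x|\le5\}$, take
$$\varphi(x)=x_2+\varepsilon|x|^2+(4x_1/5)^{2j}.$$
We work in the plane of the first two coordinates. Put $x'=(1-4\delta,-\delta)/(1-\delta)$. Choose $\varepsilon\in(0,1)$ small and the integer $j$ large, so that $\varphi(x')<0$. We also have $\varphi(0,-1)<0$ and $\varphi(0,0)=0$.

Suppose $K=h\varphi$ is $\sigma$-pseudoconvex at level zero. By Lemma 2.6(i), $K$ is convex. Moreover, on any ray issuing from $\{\varphi\le0\}$, inequality (3) says that $K^\nu$ is concave where $K>0$.

On the ray $(t,0)$, $t>0$, we have $\varphi>0$. Hence $K^\nu(2,0)\le2K^\nu(1,0)$.

On the ray $(t,t/2-1)$, we have $\varphi>0$ for $\frac32\le t\le4$. Since $2=\frac45\cdot\frac32+\frac15\cdot4$, we get $K^\nu(4,1)\le5K^\nu(2,0)$.

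Finally, $(1,0)=\delta(4,1)+(1-\delta)x'$. Convexity gives
$$0<K(1,0)\le\delta K(4,1)\le\delta\,10^{1/\nu}K(1,0)<K(1,0),$$
a contradiction.

**Proof of necessity in (b).** Let $n\ge3$ and $\sigma\le17/8$. We first bound the outward logarithmic derivative of any admissible denominator at some point of a fixed level surface. The objective will bend so sharply just beyond that surface that this bound cannot hold.

*Step 1: the level surfaces.* On $X=\{|x|\le2\}$, put
$$T(x)=x_1^3+x_2^3+x_3^3,\qquad \varphi_0(x)=|x|^2+T(x)/36 .$$
Then $I\preceq\nabla^2\varphi_0\preceq3I$, so $\frac12|x|^2\le\varphi_0(x)\le\frac32|x|^2$ and $|\nabla\varphi_0(x)|\ge|x|$.

We claim that there are $c,z_0>0$ with the following property. If $\frac12\le\varphi_0(u)\le1$ and $0<z\le z_0$, then some $x\in X$ satisfies
$$\varphi_0(x)=\varphi_0(u)-z,\qquad \mu\ge1+c\sqrt z, \tag{7}$$
where $\mu$ is computed for $\varphi_0$.

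The cubic $T$ has no linear factor, so it vanishes identically on no hyperplane through the origin. By oddness and compactness, there is $c_0>0$ such that every such hyperplane contains a unit vector $e_0$ with $T(e_0)\le-2c_0$. Choose such an $e_0$ orthogonal to $\nabla\varphi_0(u)$, and put
$$e=e_0\cos\theta-\frac{\nabla\varphi_0(u)}{|\nabla\varphi_0(u)|}\sin\theta,\qquad0\le\theta\le\theta_0 .$$
Here $\theta_0\in(0,\pi/2)$ is independent of $u$ and is so small that $T(e)\le-c_0$. Write
$$\varphi_0(u+te)=\varphi_0(u)-at+\tfrac12bt^2+\kappa t^3,$$
where $a=|\nabla\varphi_0(u)|\sin\theta$, $1\le b\le3$ and $\kappa=T(e)/36$.

Let $x=u+te$ minimize $\varphi_0$ on this chord of $X$. The minimizer is unique and depends continuously on $\theta$. It is interior because $\varphi_0\ge2$ on $\partial X$. The drop $z=\varphi_0(u)-\varphi_0(x)$ is zero at $\theta=0$. At $\theta=\theta_0$ it is at least $a^2/6\ge z_0:=\frac1{18}\sin^2\theta_0$. So it takes every value in $(0,z_0]$.

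For $z>0$ we have $0<t\le4$, and $\nu=-\kappa t/b$ lies in $(0,\frac19]$. Stationarity at $x$ gives $a=bt(1-3\nu)$ and $z=\frac12bt^2(1-4\nu)$. Hence
$$\mu=\frac{1-4\nu}{(1-3\nu)^2}=1+\frac{2\nu-9\nu^2}{(1-3\nu)^2}\ge1+\nu .$$
Since $\nu\ge c_0t/108$ and $z\le\frac32t^2$, this proves (7).

*Step 2: the objective.* Fix $0<\varepsilon<\min\{z_0,c^2/9\}$. For $\frac12<s\le1$, put
$$\zeta(s)=\varepsilon(s-\tfrac12)^2,\qquad W(s)=-\frac3{\varepsilon(s-\frac12)} .$$
Then $W'=3/\zeta$ and $W''=-3\zeta'/\zeta^2$. Set $V=6(W'(1)+2)$ and choose $J>9(2V+3)$.

Let $\psi$ be smooth and convex, with $\psi(s)=s$ for $s\le1$ and $\psi'(s)=J$ for $s\ge1+1/J$. Put $\varphi=\psi\circ\varphi_0$, so that $\nabla^2\varphi\succeq I$.

Suppose that $(h\varphi,h)$ is $\sigma$-pseudoconvex, and put $\gamma=\log h$. The matrix $A_0$ is nonzero, since its quadratic form is positive on nonzero vectors orthogonal to $\nabla\varphi$. Thus, whenever $\varphi(x)\le L<\varphi(u)$, inequality (3) gives
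$$\Lambda_{dd}\le\Big(\frac\sigma2-1\Big)\Lambda_d^2,\qquad\text{where }\Lambda=\gamma+\log(\varphi-L). \tag{8}$$

*Step 3: a bound for the denominator.* Since $W(s)\to-\infty$ as $s\downarrow\frac12$, the function $\gamma-W(\varphi_0)$ attains its minimum over $\{\frac12<\varphi_0\le1\}$ at some point $u$.

Suppose $s=\varphi_0(u)<1$. Then $\varphi=\varphi_0$ near $u$, and at $u$
$$\nabla\gamma=W'\nabla\varphi,\qquad\nabla^2\gamma\succeq W'\nabla^2\varphi+W''\nabla\varphi\nabla\varphi^T .$$
Take $z=\zeta(s)$, choose $x$ by (7), and put $L=s-z$. We obtain
$$\Lambda_d=\frac{4\varphi_d}z,\qquad \Lambda_{dd}\ge\big(2\mu-1-3\zeta'(s)\big)\frac{\varphi_d^2}{z^2}.$$
Substitution in (8) yields
$$2(\mu-1)-3\zeta'(s)\le8\sigma-17. \tag{9}$$
But $\zeta'(s)=2\sqrt{\varepsilon z}$, so the left side is at least $(2c-6\sqrt\varepsilon)\sqrt z>0$. This contradicts $\sigma\le17/8$.

Hence $\varphi_0(u)=1$. Put $s(t)=\varphi_0(tu)$. Comparing $u$ with $tu$ for $t$ slightly below $1$, we get
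$$\frac d{dt}\gamma(tu)\Big|_{t=1}\le W'(1)s'(1). \tag{10}$$

*Step 4: crossing the bend.* Since $|u|^2\le2$, we have $tu\in X$ and $0<s''(t)\le6$ for $0\le t\le\frac43$. Together with $s(0)=s'(0)=0$ and $s(1)=1$, this gives $1\le s'(t)\le6t$ on $[1,\frac43]$. On that interval, put
$$R(t)=\psi(s(t)),\qquad\Lambda(t)=\gamma(tu)+\log\big(R(t)-\tfrac12\big).$$
By (8) with $x=0$ and $L=\frac12$, we have $\Lambda''\le(\Lambda')^2/16$. By (10), $\Lambda'(1)\le V$. To pass from $V$ to $2V$, the function $\Lambda'$ therefore needs an interval of length at least $4/V>1/J$. Hence $\Lambda'(t_1)<2V$ at $t_1=1+1/J$.

On the other hand, $s(t_1)\ge1+1/J$. So at $t_1$ we have $R'=Js'\ge J$, $R''=Js''$ and $R\le9$. Inequality (4), in the direction $u$, gives
$$\frac d{dt}\gamma(tu)\Big|_{t=t_1}\ge-\frac{R''}{2R'}\ge-3 .$$
Thus $\Lambda'(t_1)\ge J/9-3>2V$, a contradiction.

If $n=2$ and $\sigma<17/8$, use $\varphi_0=|x|^2$. Tangents from $u$ to the inner circles give (7) with $c=0$ and $z_0=\frac14$. Choose $\varepsilon\in(0,\frac14)$ with $3\varepsilon<17-8\sigma$. Since $\zeta'\le\varepsilon$, inequality (9) is again impossible, and the rest of the proof is unchanged.

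**Proof of necessity in (c).** Let $n\ge2$ and $\sigma\le\sigma_*$. On $X=[-2,2]^n$, take
$$\varphi(x)=x_2+b(x_1)+\sum_{j\ge3}x_j^2 .$$
Here $b$ is smooth, $b''>0$, $b(t)=t^2+t^3$ on $[0,1]$, and
$$\tfrac12\le b(-1)\le\tfrac32,\qquad|b'(-1)|\le3,\qquad b''(-1)=J .$$
The number $J$ can be arbitrarily large: take $b''$ close to $2$ on $[-1,0]$, apart from a narrow peak at $-1$. The function $\varphi$ is strongly pseudoconvex.

Suppose $\psi\circ\varphi$ is $\sigma$-pseudoconvex. Restricting it to the $x_2$-axis and using (4), we see that $\psi$ is $C^2$ and convex on $[-2,2]$. Hence $\psi'>0$ and $\rho=\psi''/\psi'\ge0$ on $(-2,2]$. For $s=\varphi(u)$ and $s-z=\varphi(x)$ in this interval, with $z>0$, inequality (3) gives
$$\Big(\frac\mu z+2\rho(s)\Big)I(s,z)\le\sigma_*,\qquad I(s,z)=\int_0^z\exp\Big(-\int_{s-\tau}^s\rho\Big)d\tau . \tag{11}$$

Let $M=\max_{[0,1]}s^2\rho(s)$. We claim that $M<M_0:=256^2\alpha_*$. Otherwise, let $s$ attain the maximum and put $z=\alpha_*/\rho(s)$. Then
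$$z<s\le1,\qquad z/s=\sqrt{z\alpha_*/M}\le\sqrt z/256 .$$
On $[s-z,s]$ we have $\rho\le\rho(s)/\kappa$, where $\kappa=(1-z/s)^2\ge1-\sqrt z/128$. Hence
$$I(s,z)\ge\kappa\,(1-e^{-\alpha_*})/\rho(s).$$
Choose $t\in(0,1)$ with $t^2+t^3=z$, and take $u=(t,s-z,0,\dots,0)$ and $x=(0,s-z,0,\dots,0)$. Then
$$\mu=1+\frac{4t+3t^2}{(2+3t)^2}\ge1+\frac t5\ge1+\frac{\sqrt z}8 .$$
Dividing (11) by $\sigma_*$ and using $1+2\alpha_*<8$, we obtain
$$1\ge\kappa\Big(1+\frac{\mu-1}{1+2\alpha_*}\Big)\ge\Big(1-\frac{\sqrt z}{128}\Big)\Big(1+\frac{\sqrt z}{64}\Big)>1 .$$
This proves the claim.

It follows that $\rho\le4M_0$ on $[\frac12,1]$, and so $I(1,z)\ge\frac12e^{-2M_0}$ for $\frac12\le z\le\frac32$. Now apply (11) with $z=b(-1)$, $u=(-1,1-z,0,\dots,0)$ and $x=(0,1-z,0,\dots,0)$. Here $\mu/z\ge2J/9$, so $J\le9\sigma_*e^{2M_0}$. Any larger $J$ gives a counterexample. ∎

## 4. Symmetric duality

Let $Y\subset\mathbb R^m$ also be compact and convex with nonempty interior. For $1\le i\le k$, let $f_i,g_i$ be $C^2$ near $X\times Y$. Let $C_i,E_i\subset\mathbb R^n$ and $D_i,H_i\subset\mathbb R^m$ be nonempty compact convex sets. As in [15, 18], the numerators and denominators are
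$$F_i=f_i(x,y)+S(x|C_i)-y^Tz_i,\qquad G_i=g_i(x,y)-S(x|E_i)+y^Tr_i,$$
$$\bar F_i=f_i(u,v)-S(v|D_i)+u^Tw_i,\qquad\bar G_i=g_i(u,v)+S(v|H_i)-u^Tt_i .$$
We regard $F_i,G_i$ as functions of $y$, and $\bar F_i,\bar G_i$ as functions of $u$. All other variables are held fixed in differentiation. In all the programs below,
$$x,u\in X,\quad y,v\in Y,\quad x\ge0,\quad v\ge0,\quad z_i\in D_i,\quad r_i\in H_i,\quad w_i\in C_i,\quad t_i\in E_i .$$
We assume that, on $X\times Y$,

(I) $\nabla_{xx}f_i\succ0$, $\nabla_{yy}f_i\prec0$, $\nabla_{xx}g_i\preceq0$ and $\nabla_{yy}g_i\succeq0$;

(II) $\Gamma_i(x,y):=g_i(x,y)-S(x|E_i)+S(y|H_i)>0$.

Fix $\beta>0$ and a smooth positive function $h_0$ on $\mathbb R$. For $\lambda>0$ with $\sum_i\lambda_i=1$, and $l,L\in[0,\beta]^k$, put
$$\Psi=\sum_i\lambda_i(F_i-l_iG_i),\qquad P_i=h_0(-\Psi)\,(F_i-l_iG_i),$$
$$\bar\Psi=\sum_i\lambda_i(\bar F_i-L_i\bar G_i),\qquad Q_i=h_0(\bar\Psi)\,(\bar F_i-L_i\bar G_i).$$

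**Primal (MFP$_\sigma$).** Minimize $l=(l_1,\dots,l_k)$ subject to
$$P_i^\sigma(y,a)\le0\ \ (1\le i\le k),\qquad\sum_i\lambda_i\mathcal DP_i(y,a)\le0,\qquad y^T\sum_i\lambda_i\mathcal DP_i(y,a)\ge0 .$$

**Dual (MFD$_\sigma$).** Maximize $L=(L_1,\dots,L_k)$ subject to
$$Q_i^\sigma(u,p)\ge0\ \ (1\le i\le k),\qquad\sum_i\lambda_i\mathcal DQ_i(u,p)\ge0,\qquad u^T\sum_i\lambda_i\mathcal DQ_i(u,p)\le0 .$$

Unlike [15], we use the same direction and the same sign in the corrections to a numerator and its denominator. We also write the first constraints as inequalities.

**Theorem 4.1. (Weak Duality)** *Assume (I) and (II), and let $\sigma\ge2$. There is a smooth positive function $h_0$, depending only on the data and $\beta$, such that any feasible points of (MFP$_\sigma$) and (MFD$_\sigma$) with the same $\lambda$ satisfy*
$$\sum_i\lambda_i(l_i-L_i)\,\Gamma_i(x,v)\ge0. \tag{12}$$
*In particular, $l\le L$ implies $l=L$.*

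**Proof.** Let the fixed variables range over their compact domains, with $\lambda$ in the closed simplex. By (I), the functions $\bar\Psi$ and $-\Psi$ form compact families in $C^2(X)$ and $C^2(Y)$, and they have positive definite Hessians. So the constants $N_0,B,Z$ in the proof of Theorem 3.1(a) can be chosen once for both families. Let $\chi(z)=zh_0(z)$ be the function constructed there.

The function $K=\sum_i\lambda_iQ_i=\chi(\bar\Psi)$ is $\sigma$-pseudoconvex at level zero. The dual constraints and $x\ge0$ give $K^\sigma(u,p)\ge0$ and $(x-u)^T\mathcal DK(u,p)\ge0$. Hence $\bar\Psi(x)\ge0$. The same argument for $-\sum_i\lambda_iP_i=\chi(-\Psi)$ gives $\Psi(v)\le0$.

Put $\Theta_i=f_i(x,v)+S(x|C_i)-S(v|D_i)$. By the definition of a support function,
$$\bar F_i(x)\le\Theta_i\le F_i(v),\qquad\bar G_i(x)\ge\Gamma_i(x,v)\ge G_i(v). \tag{13}$$
Since $l,L\ge0$, it follows that
$$\sum_i\lambda_i(\Theta_i-L_i\Gamma_i)\ge\bar\Psi(x)\ge0\ge\Psi(v)\ge\sum_i\lambda_i(\Theta_i-l_i\Gamma_i).$$
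This is (12). ∎

By the *first-order pair* we mean the programs above with $h_0\equiv1$, $a=0$ and $p=0$.

**Theorem 4.2. (Strong Duality)** *Take the hypotheses and the function $h_0$ of Theorem 4.1. Suppose that the first-order pair has feasible points with the same weight $\lambda'$ and equal values $l'=L'$. Then these points, with zero directions, are properly efficient in Geoffrion's sense for (MFP$_\sigma$) and (MFD$_\sigma$), with $\lambda=\lambda'$ fixed in both.*

**Proof.** At $a=0$ and $p=0$, each constraint is the corresponding first-order constraint multiplied by a value of $h_0$ or $\chi'$. These values are positive, so both points are feasible.

Every dual feasible value $L$ satisfies $\sum_i\lambda_i'\Gamma_i(L_i'-L_i)\ge0$ by (12). The coefficients $\lambda_i'\Gamma_i$ lie in a fixed interval $[c_1,c_2]$ with $c_1>0$. If $L_i>L_i'$, then some $j\ne i$ must satisfy
$$L_i-L_i'\le(k-1)\frac{c_2}{c_1}(L_j'-L_j).$$
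This gives both efficiency and bounded trade-offs. The primal argument is the same. ∎

For one ratio, the multiplying factor can be made independent of the parameters $l$ and $L$. Let $k=1$, $\varphi=F_1/G_1$ and $\bar\varphi=\bar F_1/\bar G_1$.

**Primal (FP$_\sigma$).** Minimize $l=(\varphi e^{-N\varphi})^\sigma(y,a)\big/(e^{-N\varphi})^\sigma(y,a)$ subject to
$$(e^{-N\varphi})^\sigma(y,a)>0,\qquad\xi:=\mathcal D\big((\varphi-l)e^{-N\varphi}\big)(y,a)\le0,\qquad y^T\xi\ge0 .$$

**Dual (FD$_\sigma$).** Maximize $L=(\bar\varphi e^{N\bar\varphi})^\sigma(u,p)\big/(e^{N\bar\varphi})^\sigma(u,p)$ subject to
$$(e^{N\bar\varphi})^\sigma(u,p)>0,\qquad\bar\xi:=\mathcal D\big((\bar\varphi-L)e^{N\bar\varphi}\big)(u,p)\ge0,\qquad u^T\bar\xi\le0 .$$

**Theorem 4.3. (Weak Duality)** *Let $k=1$ and $\sigma>17/8$. Assume (I), and assume that $F_1,\bar F_1\ge0$ and $G_1,\bar G_1>0$ on their whole domains. For all sufficiently large $N$, any feasible points of (FP$_\sigma$) and (FD$_\sigma$) satisfy $l\ge L$.*

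**Proof.** The functions $\bar\varphi$ and $-\varphi$ form compact families of strongly pseudoconvex functions. So the proof of Theorem 3.1(b) applies to all of them with one $N$. As in Theorem 4.1, the constraints give $L\le\bar\varphi(x)$ and $\varphi(v)\le l$. By (13), $\bar\varphi(x)\le\varphi(v)$. ∎

**Remark 4.4.** The constants $2$ and $17/8$ cannot be lowered if the rewritten program is to satisfy weak duality for every position of the orthant.

To see this, let $\varphi$ be the relevant counterexample of Section 3. Take $k=1$, $g_1\equiv1$, all support sets equal to $\{0\}$, and $Y$ a ball about the origin. Put $f_1(x,y)=\varphi(x)+c-|y|^2$, with $c$ and $\beta$ chosen so that $0\le f_1\le\beta$.

Whatever positive factor is used, Definition 2.3 fails at some $(x,u,p)$. Let $\xi$ be the vector $\mathcal D(\cdot)(u,p)$ in the failed implication. Choose Euclidean coordinates in which $x$ is the origin and $\xi\ge0$. Then $u^T\xi\le0$. With $y=v=a=0$, we obtain primal and dual feasible points with $l<L$.

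We do not claim sharpness when the factor may be adapted to one fixed orthant.

**Remark 4.5.** Nonzero directions do occur in these duals. Suppose $\nabla\bar\varphi(u^*)=0$ at an interior point $u^*$ of $X$. For $u$ near $u^*$, put
$$\nu=\nabla\bar\varphi^T(\nabla^2\bar\varphi)^{-1}\nabla\bar\varphi,\qquad z=\bar\varphi(u)-L,\qquad\chi(z)=ze^{Nz}.$$
Solving $\bar\xi=0$ for $p$ reduces the equation defining $L$ to
$$\frac{\chi(z)}{\chi'(z)}=\frac\sigma2\cdot\frac{\nu}{1+\nu\chi''(z)/\chi'(z)} .$$
By the implicit function theorem, this has a solution $z=(\sigma/2+o(1))\nu$ as $u\to u^*$. Since $p\to0$, the corrected denominator is positive. Also $\nu=(2+o(1))(\bar\varphi(u)-\bar\varphi(u^*))$. Thus every nearby $u$ gives a feasible point of (FD$_\sigma$) with
$$\bar\varphi(u^*)-L=(\sigma-1+o(1))\big(\bar\varphi(u)-\bar\varphi(u^*)\big).$$
The coefficient $\sigma-1$ does not depend on the data, although $N$ and the size of the neighbourhood do.

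**Some Special Cases.** Apart from the restrictions to compact sets, the models above contain the following pairs.

(i) With $a=p=0$, (MFP$_\sigma$) and (MFD$_\sigma$) are a parametric form of the first-order pair of Yang, Wang and Deng [18].

(ii) With $\sigma=1$, $N=0$, $g_1\equiv1$ and $E_1=H_1=\{0\}$, (FP$_\sigma$) and (FD$_\sigma$) are the pair of Hou and Yang [10].

(iii) If also $C_1=D_1=\{0\}$, they are the pair of Bector and Chandra [2].
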